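\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathbb{S}^{1}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Bes}{\mathcal{B}^{r}_{m,t}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Adaptive Density Estimation on the Circle by Mexican Needlets:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note deals with the $L^2$-risk of circular density estimates obtained by thresholding Mexican needlet coefficients. Durastanti stated a nearly optimal rate for them over Besov classes. As printed, that statement is false. We correct it, show that none of the corrections can be omitted, and prove the corrected theorem on the whole stated range of Besov parameters. The proof regards the coefficients of one resolution level as a step function and compares it with a convolution. It uses no localization estimate, no frame theorem and no characterization of Besov spaces by coefficients, and it saves a factor $\log n$ in the rate.

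\medskip\noindent\textit{AMS Subject Classification -- primary: 62G07; secondary: 62G20, 42C40, 62H11.}
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be independent observations on the unit circle $\Sc$ with a common density $F$. A thresholding estimator expands the data in a wavelet system and discards the coefficients which cannot be told apart from noise. The system considered here consists of the Mexican needlets of Geller and Mayeli \cite{gm}, which can be built on any sufficiently fine partitions of $\Sc$. Our purpose is to bound the mean integrated squared error of the resulting estimator by elementary means.

\subsection{Overview}
Wavelet thresholding attains the minimax rate $n^{-2r/(2r+1)}$ over Besov balls of smoothness $r$, up to logarithms and without knowledge of $r$; see \cite{dj,djkp}. Baldi, Kerkyacharian, Marinucci and Picard \cite{bkmp} proved this on the sphere for the tight frame of standard needlets, and \cite{cgkpp} treats more general spaces with a pair of localized dual frames. For Mexican needlets on $\Sc$, Durastanti \cite[Theorem 2]{dur} states that, if $1\le m=t<2$ and $r>1/m$, then
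\begin{equation}\label{target}
\sup_{F\in\Bes}\E\|\widehat F-F\|_2^2\le C\log n\left(\frac{n}{\log n}\right)^{-\frac{2r}{2r+1}}.
\end{equation}
Throughout, we refer to the arXiv version of \cite{dur}.

\subsection{Motivations and comparisons with earlier proofs}
The arguments of \cite{bkmp,cgkpp,dur} rest on the spatial localization of the frame, on the $L^p$-norms of its elements and on the description of Besov spaces by frame coefficients. The one in \cite{dur} also draws on the frame theorem of \cite{gm}, whose proof uses the $T(1)$ theorem. It then splits the bias into three terms, two of them estimated by incomplete gamma functions, and the stochastic error into four.

Here the partitions enter the upper bound through a single inequality: sampling a function $g$ on arcs of length at most $h$ changes it by at most $2h\|g'\|_2$ in $L^2$. Together with Parseval's identity, this bounds the synthesis operator on all levels at once and gives an approximate reconstruction formula. It also lets us replace the coefficients by convolutions of $F$ \emph{before} any $L^m$-norm appears, which is why no discrete Besov theory is needed. Beyond basic Fourier analysis, we quote only the two classical inequalities of Bernstein, both stated in Section \ref{secaux}.

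The ingredients have a history. Step-function approximation is a standard device in irregular sampling \cite{groch}. Comparing a discrete frame with its continuous version is the idea behind \cite{gm}; see \cite{wz} for a recent band-limited treatment. The reduction of the risk to a sum of truncated squares goes back to \cite{dj}, and the deterministic thresholding inequality below is of the kind used in \cite{delyon}. What we add is the way these are combined, and the counterexamples.

\subsection{Statement of the main result}\label{substatement}
Every Mexican needlet has integral zero. So does the estimator printed in \cite{dur}, which therefore cannot converge to a density, and \eqref{target} has no proof in its literal form. We make five corrections:
\begin{itemize}
\item[(a)] the supremum is taken over a ball of $\Bes$;
\item[(b)] the constant term of $F$ is restored;
\item[(c)] each frequency is divided by the total weight that the frame gives to it;
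\item[(d)] the threshold is scaled like the needlets, whose norms shrink with the pixel size;
\item[(e)] the cut-off in frequency and scale is $n/\log n$, instead of $\sqrt{n/\log n}$.
\end{itemize}
Items (a), (b) and (e) restore the choices made in \cite{bkmp}. Proposition \ref{propfive} shows that the statement becomes false if any one of the five is undone.

For the corrected estimator with shape parameter $s$, Theorem \ref{main} proves \eqref{target} whenever $r\le 2s$, and without the leading $\log n$ if $r<2s$. Thus every triple $(m,t,r)$ in \cite{dur} is covered by all $s\ge r/2$. Proposition \ref{propsat} shows that \eqref{target} fails if $s<r/2$. If the weight function is tapered in an arbitrarily small neighbourhood of the origin, the restriction disappears: the same proof then covers all $r>1/m$ at once, for any $s$.

\subsection{Plan of the paper}
Section \ref{secframes} fixes the notation. Section \ref{secest} defines the estimator and states Theorem \ref{main}, which is proved in Section \ref{secproof} with the help of two lemmas from Section \ref{secaux}. The counterexamples in Section \ref{seccounter} play no part in that proof.

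\section{Nearly-tight frames on the circle}\label{secframes}
We collect the definitions and three immediate bounds on the weights.

\subsection{Harmonic analysis and circular Mexican needlets}
Densities, inner products and the norms $\|\cdot\|_p$ refer to $\rho(d\theta)=d\theta/2\pi$. We write $a_k(f)$ for the Fourier coefficients of $f$, and $S_Nf=\sum_{|k|\le N}a_k(f)e^{ik\theta}$. Fix a scale parameter $B>1$ and integers $s\ge1$ and $J_0\le0$. The weight function $w$ and its order $L$ are given by one of
\begin{align*}
w(x)&=x^{2s}e^{-x^2}, & L&=2s &&\text{(Mexican weight)},\\
w(x)&=\chi(x)\,x^{2s}e^{-x^2}, & L&=\infty &&\text{(tapered weight)}.
\end{align*}
Here $\chi:\mathbb R\to[0,1]$ is any smooth even function which vanishes near $0$ and equals $1$ for $|x|\ge1$. In both cases $x^{-\nu}w(x)$ is a Schwartz function for every integer $0\le\nu\le L$.

Given a cut-off frequency $K\ge1$, put $J=\lfloor\log_BK\rfloor$. Unless otherwise indicated, $j$ runs over $J_0,\dots,J$. Let $0<\eta\le1$ be the pixel parameter.

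\begin{condition}\label{cond}
For each $j$, the circle is partitioned into arcs $E_{jq}$, $q=1,\dots,Q_j$, with $0<\lambda_{jq}:=\rho(E_{jq})\le\eta B^{-j}$, and $x_{jq}$ is any point of $E_{jq}$.
\end{condition}

As in \cite{dur}, the truncated needlets are the real functions
\[
\psi_{jq}(\theta)=\sqrt{\lambda_{jq}}\;\Psi_j(\theta-x_{jq}),\qquad
\Psi_j(\theta)=\sum_{|k|\le K}w(kB^{-j})e^{ik\theta}.
\]
In terms of the convolution operator $W_jf=\sum_{k\in\mathbb Z}w(kB^{-j})a_k(f)e^{ik\theta}$, their coefficients are
\begin{equation}\label{coef}
\langle f,\psi_{jq}\rangle=\sqrt{\lambda_{jq}}\;(W_jS_Kf)(x_{jq}).
\end{equation}

Summing two geometric series shows that, for any $B>1$ and $p,p'>0$,
\begin{equation}\label{geom}
\sup_{x>0}\sum_{j\in\mathbb Z}\min\{(xB^j)^{p},(xB^j)^{-p'}\}<\infty .
\end{equation}
Since $(1+x^2)w(x)^2\le C\min\{x^2,x^{-2}\}$, it follows that
\begin{equation}\label{upper}
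\sum_j(1+k^2B^{-2j})\,w(kB^{-j})^2\le C\qquad(k\in\mathbb Z).
\end{equation}
In the other direction, the single term $j=\lfloor\log_B|k|\rfloor$ gives
\begin{equation}\label{lower}
d_k:=\sum_jw(kB^{-j})^2\ge\min_{[1,B]}w^2>0\qquad(1\le|k|\le K).
\end{equation}
Hence the operator $D^{-1}f=\sum_{1\le|k|\le K}d_k^{-1}a_k(f)e^{ik\theta}$ is bounded on $L^2$, uniformly in $K$. Finally, $w(0)=0$ and $\sum_{k\ne0}(1+k^2B^{-2j})^{-1}\le\pi B^j$. With $c_w=\pi\sup_x(1+x^2)\max\{w(x),w(x)^2\}$ we therefore have
\begin{equation}\label{kernel}
\|\Psi_j\|_\infty\le c_wB^j,\qquad\|\Psi_j\|_2^2\le c_wB^j .
\end{equation}

\subsection{Besov spaces on the circle}
We use the definition by approximation, as do \cite{bkmp,dur}. Let $G_N(f)$ be the $L^m$-distance from $f$ to the trigonometric polynomials of degree at most $N$, and set
\[
\|f\|_{\Bes}=\|f\|_m+\big\|\big(2^{lr}G_{2^l}(f)\big)_{l\ge0}\big\|_{\ell^t}.
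\]
For $M>1$, let $\Bes(M)$ be the set of densities with $\|F\|_{\Bes}\le M$. If $1\le m\le2$ and $r>1/m$, all of them satisfy $\|F\|_\infty\le U$ for some $U=U(m,r,M)$; see Lemma \ref{lembesov}.

\section{The density estimation procedure}\label{secest}
For $n\ge3$, the tuning parameters are:
\begin{itemize}
\item the scaling factor $\tau_n=(\log n/n)^{1/2}$ and the cut-off $K=n/\log n=\tau_n^{-2}$;
\item a pixel parameter $\eta\le c_0n^{-1/2}$ with $c_0$ fixed, which includes the choice $\eta=O(n^{-2/3})$ of \cite{dur};
\item a threshold constant $\kappa\ge\kappa_0$, where $\kappa_0\ge1$ satisfies $\kappa_0^2\ge8c_w(3U+\kappa_0)$.
\end{itemize}
With $\widehat\beta_{jq}=n^{-1}\sum_{i=1}^n\psi_{jq}(X_i)$, the estimator is
\begin{equation}\label{est}
\widehat F=1+D^{-1}\sum_{j=J_0}^{J}\sum_{q=1}^{Q_j}\zeta_{jq}\,\widehat\beta_{jq}\,\psi_{jq},
\qquad
\zeta_{jq}=\ind\big\{|\widehat\beta_{jq}|\ge\kappa\tau_n(\lambda_{jq}B^j)^{1/2}\big\}.
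\end{equation}
The letters $C$ and $c$ denote positive constants which may depend on $m,r,M,w,B,J_0,c_0$, but not on $n$, $F$, $\kappa$ or the partitions.

\begin{theorem}\label{main}
Let $1\le m\le2$, $r>1/m$, $0<t\le\infty$ and $M>1$, and assume Condition \ref{cond}. If $r<L$, as is always the case for the tapered weight, then for all $n\ge3$
\[
\sup_{F\in\Bes(M)}\E\|\widehat F-F\|_2^2\le C\kappa^2\left(\frac{n}{\log n}\right)^{-\frac{2r}{2r+1}}.
\]
If $r=L$, the same bound holds with an additional factor $\log n$.
\end{theorem}

\begin{remark}
As in \cite{bkmp,dur}, a fixed $\kappa$ requires a bound on $\|F\|_\infty$. The choice $\kappa=\sqrt{\log n}$ requires no information on $F$. For $r<L$ it yields exactly the rate in \eqref{target}, as soon as $\log n\ge\kappa_0^2$.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{secproof}
We first reduce the error of the estimator to the error of its coefficients, and then bound the latter point by point.

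\subsection{The bias: step functions and the upper bound}
Let $\Hs$ be the Hilbert space of families $H=(H_j)_j$ of real functions in $L^2$, with $\|H\|_\Hs^2=\sum_j\|H_j\|_2^2$. Write $[g]_j$ for the step function equal to $g(x_{jq})$ on $E_{jq}$. Define operators from $L^2$ to $\Hs$ by
\[
Tf=(W_jf)_j,\qquad T_K=TS_K,\qquad Af=([W_jS_Kf]_j)_j .
\]
If each $H_j$ takes a constant value $h_{jq}$ on $E_{jq}$, then \eqref{coef} gives $\langle Af,H\rangle_\Hs=\sum_{j,q}\sqrt{\lambda_{jq}}\,h_{jq}\langle f,\psi_{jq}\rangle$, that is,
\begin{equation}\label{adjoint}
A^*H=\sum_{j,q}\sqrt{\lambda_{jq}}\;h_{jq}\,\psi_{jq}.
\end{equation}

\begin{theorem}\label{bias}
In operator norm, $\|A-T_K\|\le C\eta$ and $\|A\|\le C$. Moreover, let $F\in L^2$ have integral $1$ and put $\varepsilon=\eta\|F\|_2+\|F-S_KF\|_2$. Then, for every $H\in\Hs$,
\begin{align}
\|AF-TF\|_\Hs&\le C\varepsilon,\label{compare}\\
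\|1+D^{-1}A^*H-F\|_2&\le C\big(\|H-AF\|_\Hs+\varepsilon\big).\label{reconstruct}
\end{align}
\end{theorem}

\begin{proof}
Let $h=2\pi\eta B^{-j}$. For smooth $g$ and $\theta\in E_{jq}$ we have $|g(x_{jq})-g(\theta)|\le\int_{-h}^h|g'(\theta+y)|\,dy$, so Minkowski's inequality gives $\|[g]_j-g\|_2\le2h\|g'\|_2$. Take $g=W_jS_Kf$, square and sum over $j$. By Parseval's identity and \eqref{upper},
\[
\|Af-T_Kf\|_\Hs^2\le(4\pi\eta)^2\sum_k|a_k(f)|^2\sum_jk^2B^{-2j}w(kB^{-j})^2\le C\eta^2\|f\|_2^2 .
\]
Also $\|T\|\le C$ by \eqref{upper}. Hence $\|A\|\le C$, \eqref{compare} holds, and $\|A^*A-T_K^*T_K\|\le C\eta$.

The operator $T_K^*T_K$ multiplies the $k$-th Fourier coefficient by $d_k$ for $1\le|k|\le K$, so that $S_KF=1+D^{-1}T_K^*T_KF$. Therefore
\[
1+D^{-1}A^*H-S_KF=D^{-1}A^*(H-AF)+D^{-1}(A^*A-T_K^*T_K)F,
\]
and \eqref{reconstruct} follows because $D^{-1}$ is bounded.
\end{proof}

\subsection{Adaptivity of $\widehat F$ for the $L^2$-risk}\label{subadapt}
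Let $Y_j$ be the step function whose value on $E_{jq}$ is
\[
\lambda_{jq}^{-1/2}\,\widehat\beta_{jq}=\frac1n\sum_{i=1}^n\Psi_j(X_i-x_{jq}),
\]
and put
\[
b_j=\E Y_j=(AF)_j,\qquad\sigma_j=\tau_nB^{j/2},\qquad H_j=Y_j\,\ind\{|Y_j|\ge\kappa\sigma_j\}.
\]
By \eqref{adjoint}, the estimator \eqref{est} is $\widehat F=1+D^{-1}A^*H$.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $j$ and a point of $\Sc$. By Lemma \ref{lemdev}, at this point $|Y_j-b_j|\le\kappa\sigma_j/2$ outside an event of probability at most $2n^{-3}$. When this inequality holds,
\[
|H_j-b_j|\le3\min\{|b_j|,\kappa\sigma_j\}.
\]
Indeed, if $|b_j|<\kappa\sigma_j/2$ then $H_j=0$, and otherwise we use $|H_j-b_j|\le|H_j-Y_j|+|Y_j-b_j|\le3\kappa\sigma_j/2$. On the exceptional event, $|H_j-b_j|\le2c_wB^j$ by \eqref{kernel}. Square, take expectations, integrate over $\Sc$ and sum over $j$. As $\kappa\ge1$ and $\sum_jB^{2j}\le Cn^2$, we obtain
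\[
\E\|H-AF\|_\Hs^2\le9\kappa^2\sum_j\big\|\min\{|b_j|,\sigma_j\}\big\|_2^2+\frac Cn .
\]
Now $\min\{|b_j|,\sigma_j\}\le\min\{|W_jF|,\sigma_j\}+|b_j-W_jF|$, and $\varepsilon\le C\tau_n$ by Lemma \ref{lembesov}. So \eqref{compare} and \eqref{reconstruct} give
\begin{equation}\label{oracle}
\E\|\widehat F-F\|_2^2\le C\kappa^2\Big(\tau_n^2+\sum_j\big\|\min\{|W_jF|,\sigma_j\}\big\|_2^2\Big),
\end{equation}
where the right-hand side no longer involves the partitions.

By Lemma \ref{lembesov}, $\|W_jF\|_m\le C\ell_nB^{-jr}$, where $\ell_n=1$ if $r<L$ and $\ell_n=\log n$ if $r=L$. Define $R\ge1$ by $R^{r+1/2}=\ell_n/\tau_n$. Since $m\le2$, we have $\min\{x,1\}^2\le\min\{1,x^m\}$ for $x\ge0$, whence
\[
\big\|\min\{|W_jF|,\sigma_j\}\big\|_2^2\le\sigma_j^2\min\big\{1,\sigma_j^{-m}\|W_jF\|_m^m\big\}
\le C\tau_n^2R\,\min\Big\{\frac{B^j}R,\Big(\frac{B^j}R\Big)^{1-m(r+1/2)}\Big\}.
\]
The last exponent is negative because $mr>1$. By \eqref{geom}, the right-hand side of \eqref{oracle} is thus at most
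\[
C\kappa^2\tau_n^2R=C\kappa^2\,\ell_n^{\frac2{2r+1}}\left(\frac n{\log n}\right)^{-\frac{2r}{2r+1}}.
\]
Since $r>1/2$, we have $\ell_n^{2/(2r+1)}\le\ell_n$, and the theorem follows.
\end{proof}

\section{Counterexamples}\label{seccounter}
In this section $w$ is the Mexican weight, $1\le m=t<2$ and $r>1/m$. The threshold constant $\kappa\ge\kappa_0$ is fixed, and constants may depend on it. We first justify the corrections listed in Subsection \ref{substatement}.

\begin{proposition}\label{propfive}
Let $r\le2s$ and $\eta=O(n^{-2/3})$. Undo one of the five corrections and keep the other four. Then the supremum of the risk behaves as follows.
\begin{itemize}
\item[(a)] Over all densities in $\Bes$, it is infinite.
\item[(b)] Without the constant term, it is at least $1$.
\item[(c)] With a deterministic scalar $\gamma_n$ in place of $D^{-1}$, it does not tend to $0$.
\item[(d)] With $\zeta_{jq}=\ind\{|\widehat\beta_{jq}|\ge\kappa\tau_n\}$, it is at least $cn^{-1/2}$ for large $n$.
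\item[(e)] With $K=\sqrt{n/\log n}$ and $m=1$, it is at least $c(n/\log n)^{1/2-r}$.
\end{itemize}
Each of these contradicts \eqref{target}, the last one for $1<r<(1+\sqrt2)/2$.
\end{proposition}

\begin{proof}
(a) The estimator has degree at most $K$, so its risk is at least $\|F-S_KF\|_2^2$. The Fej\'er kernel $\Phi_N=\sum_{|k|<N}(1-|k|/N)e^{ik\theta}$ is a density in $\Bes$ with $\|\Phi_N\|_\infty=N$, $\|\Phi_N\|_2^2\ge2N/3$ and $\|S_K\Phi_N\|_2^2\le2K+1$. Let $N\to\infty$.

(b) The estimator has integral $0$, and $F$ has integral $1$.

(c) Fix $k\ge1$ and take $F=1+2\alpha\cos k\theta\in\Bes(M)$ with $\alpha>0$ small. The $k$-th Fourier coefficient of the modified estimator is $\gamma_nd_ka_k(\widehat F)$. Here $a_k(\widehat F)\to\alpha$ in probability by Theorem \ref{main}, and $d_k\to\delta_k:=\sum_{j\ge J_0}w(kB^{-j})^2\in(0,\infty)$. Consistency would force $\gamma_n\to1/\delta_k$ for every $k$, so $\delta_k$ would not depend on $k$. But along $k=\lfloor B^l\rfloor$, $l\to\infty$, Fatou's lemma gives $\liminf\delta_k\ge\sum_{j\in\mathbb Z}w(B^{-j})^2>\delta_1$.

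(d) For large $n$, the density $F=1+n^{-1/4}\cos\theta$ lies in $\Bes(M)$, and $|b_j|\le Cn^{-1/4}\le Cn^{1/4}\sigma_j$. A coefficient now survives only where $|Y_j|\ge\kappa\eta^{-1/2}\sigma_j\ge cn^{1/3}\sigma_j$. For large $n$ this has probability at most $2n^{-3}$, by Lemma \ref{lemdev}. By \eqref{kernel} and $\|D^{-1}A^*\|\le C$, the modified estimator is then at mean squared distance at most $C/n$ from the constant $1$. However, $\|F-1\|_2^2=n^{-1/2}/2$.

(e) Let $N=\lceil K\rceil$, $0<\alpha\le1$ and $F=1+\alpha N^{-r}\Phi_N(\theta)\cos2N\theta$. The frequencies of $F-1$ satisfy $N<|k|<3N$, and $F$ is a density because $r>1$. We have $G_{2^l}(F)\le\alpha N^{-r}$ for all $l$, and $G_{2^l}(F)=0$ if $2^l\ge3N$. Hence $\|F\|_{\mathcal B^r_{1,1}}\le1+C\alpha\le M$ for a small fixed $\alpha$. The risk is at least $\|F-S_KF\|_2^2\ge\alpha^2N^{1-2r}/3$.

For the last assertion, note that $2r/(2r+1)>1/2$, and that $2r/(2r+1)>r-1/2$ when $r<(1+\sqrt2)/2$.
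\end{proof}

\begin{remark}
Items (b) and (c) correspond to the step in \cite{dur} where the summation operator is taken to be close to the identity. Item (e) corresponds to the use, for $m<2$, of the Besov coefficient inequality with $m=2$.
\end{remark}

The next result shows that, without tapering, the range $r\le2s$ is exact.

\begin{proposition}\label{propsat}
Let $F=1+\alpha\cos\theta\in\Bes(M)$, with $0<\alpha\le1$ fixed. For large $n$, the estimator \eqref{est} satisfies
\[
\E\|\widehat F-F\|_2^2\ge c\,n^{-\frac{4s}{4s+1}}(\log n)^{-2},
\]
where $c$ may depend on $\alpha$. In particular, \eqref{target} fails if $r>2s$.
\end{proposition}

\begin{proof}
We show that thresholding leaves most of the low-frequency noise in place. Write $\|f\|_*=(\E\|f\|_2^2)^{1/2}$ and define $R$ by $R^{2s+1/2}=1/\tau_n$. Let $Z=Y-H$ be the discarded part. Then $|Z_j|\le\kappa\sigma_j$, and so $\|Z\|_\Hs\le C$. We claim that
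\begin{equation}\label{killed}
\|Z_j\|_*^2\le C\sigma_j^2B^j/R .
\end{equation}
This is clear if $B^j\ge R$, so let $B^j<R$. If $Z_j(\theta)\ne0$, then either the event in Lemma \ref{lemdev} occurs, which has probability at most $2n^{-3}\le CB^j/R$, or $|b_j(\theta)|\le3\kappa\sigma_j/2$. Here $b_j=\alpha w(B^{-j})[\cos]_j$, and $w(B^{-j})\ge cB^{-2sj}$ because $j\ge J_0$. As $\eta\le C\tau_n$, the second alternative implies
\[
|\cos\theta|\le C\tau_nB^{j(2s+1/2)}+2\pi\eta B^{-j}\le C(B^j/R)^{2s+1/2}\le CB^j/R .
\]
These $\theta$ form a set of measure at most $CB^j/R$, which proves \eqref{killed}.

Let $1\le N\le K$ be an integer. From $\|A-T_K\|\le C\eta$, the bound $w(x)\le C\min\{1,x^2\}$, \eqref{killed} and \eqref{geom},
\[
\|S_NA^*Z\|_*\le C\eta+C\sum_j\min\{1,N^2B^{-2j}\}\,\|Z_j\|_*\le Cn^{-1/2}+C\tau_nNR^{-1/2}.
\]
Next, $Y=AF_n$, where $F_n(\theta)=n^{-1}\sum_{l=1}^n\sum_{|k|\le K}e^{ik(\theta-X_l)}$. For $|k|\le K$, the coefficient $a_k(F_n)$ has mean $a_k(F)$ and variance $(1-|a_k(F)|^2)/n$. Hence $\|F_n\|_*\le C$ and $\|S_N(F_n-F)\|_*^2\ge N/n$. Inequality \eqref{reconstruct}, applied to $F_n$ and $Y$, gives $\|1+D^{-1}A^*Y-F_n\|_*\le Cn^{-1/2}$. Since $\widehat F=1+D^{-1}A^*Y-D^{-1}A^*Z$ and $S_N$ commutes with $D^{-1}$,
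\[
\|\widehat F-F\|_*\ge\|S_N(\widehat F-F)\|_*\ge\sqrt{\frac Nn}\left(1-\frac C{\sqrt N}-C\sqrt{\frac{N\log n}R}\right).
\]
Take $N=\lfloor c'R/\log n\rfloor$ with $c'>0$ small, and recall that $R=(n/\log n)^{1/(4s+1)}$.
\end{proof}

\section{Auxiliary results}\label{secaux}
It remains to prove the two lemmas used in Subsection \ref{subadapt}. Both follow classical lines, and both are stated under the hypotheses of Theorem \ref{main}.

\subsection{Inequalities for Besov balls}
\begin{lemma}\label{lembesov}
Let $\ell_n=1$ if $r<L$ and $\ell_n=\log n$ if $r=L$. Every $F\in\Bes(M)$ satisfies
\[
\|F\|_\infty\le U(m,r,M),\qquad\|F-S_KF\|_2\le CK^{-1/2},\qquad\|W_jF\|_m\le C\ell_nB^{-jr}.
\]
\end{lemma}

\begin{proof}
Taking differences of successive best approximations, write $F=\sum_{l\ge0}P_l$ in $L^m$, where $P_l$ has degree at most $2^l$ and $\|P_l\|_m\le(1+2^r)M2^{-lr}$. For a trigonometric polynomial $P$ of degree at most $N$, the Cauchy--Schwarz inequality gives
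\[
\|P\|_\infty^2\le(2N+1)\|P\|_2^2\le(2N+1)\|P\|_\infty^{2-m}\|P\|_m^m .
\]
This yields Nikolskii's inequalities $\|P\|_\infty\le(2N+1)^{1/m}\|P\|_m$ and $\|P\|_2\le(2N+1)^{1/m-1/2}\|P\|_m$. Since $r>1/m$, the first shows that $\sum_l\|P_l\|_\infty$ is bounded in terms of $m,r,M$. The second gives $\|P_l\|_2\le C2^{-l/2}$, so $\|F-S_KF\|_2\le\sum_{2^l>K}\|P_l\|_2\le CK^{-1/2}$.

A Schwartz function $v$ can be written as $v(x)=\int_{\mathbb R}g(y)e^{ixy}dy$ with $g\in L^1(\mathbb R)$. The Fourier multiplier $v(kB^{-j})$ is then the operator $f\mapsto\int g(y)f(\cdot+yB^{-j})\,dy$, whose norm on $L^m$ is at most $\int|g|$. Let $\nu=2s$ for the Mexican weight, and let $\nu$ be an integer larger than $r$ for the tapered one. Apply this observation to $v=w$ and to $v=x^{-\nu}w$. Bernstein's inequality $\|P'\|_m\le N\|P\|_m$, valid for $m\ge1$ and $P$ of degree at most $N$ \cite[Chapter X]{zyg}, then gives
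\[
\|W_jP_l\|_m\le C\min\big\{\|P_l\|_m,\,B^{-j\nu}\|P_l^{(\nu)}\|_m\big\}\le CB^{-jr}\min\{u_l^{-r},u_l^{\nu-r}\},\qquad u_l=2^lB^{-j}.
\]
Now sum over $l$. If $r<\nu$, use \eqref{geom} with base $2$. If $r=\nu$, the terms with $u_l>1$ form a geometric series, and there are at most $1+\log_2K\le C\log n$ others, each with minimum equal to $1$.
\end{proof}

\subsection{A deviation inequality}
\begin{lemma}\label{lemdev}
For every $j$ and $\theta$, we have $\mathbb P\big(|Y_j(\theta)-b_j(\theta)|>\kappa\sigma_j/2\big)\le2n^{-3}$.
\end{lemma}

\begin{proof}
Bernstein's inequality \cite[Chapter 2]{blm} states that, for i.i.d.\ centred variables $\xi_i$ with $|\xi_i|\le h$ and $\E\xi_i^2\le v$, and for $x>0$,
\[
\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i\Big|>x\Big)\le2\exp\Big(-\frac{nx^2}{2(v+hx/3)}\Big).
\]
For $\theta\in E_{jq}$, take $\xi_i=\Psi_j(X_i-x_{jq})-b_j(\theta)$ and $x=\kappa\sigma_j/2$. By \eqref{kernel} we may take $h=2c_wB^j$ and $v=c_wUB^j$. Since $B^j\le K$, we have $\sigma_j\le1$, and so
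\[
\frac{nx^2}{2(v+hx/3)}\ge\frac{3\kappa^2\log n}{8c_w(3U+\kappa)}\ge3\log n
\]
for $\kappa\ge\kappa_0$.
\end{proof}

\end{document}
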